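# Between Perimeter and Energy: The Boundary Costs Minimized by Gross's Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the simply connected domains whose Brownian exit point has a given real marginal, Gross's domain minimizes the $H^2$ norm of the derivative of the Riemann map $f$. Boudabra recently proved that a bounded convex Gross domain also minimizes the $H^1$ norm, that is, the perimeter. We ask which other costs $\int\Phi(|f'|)$ convex Gross domains minimize.

For continuous $\Phi$, the answer is exactly
$$\Phi(r)=ar^2+br-c\log r+d,\qquad a,b,c\ge0 .$$
In particular, the only admissible Hardy exponents $0<p<\infty$ are $p=1$ and $p=2$. At every exponent strictly between them, even a round disc can fail to be a local minimizer for its own exit law.

We also determine all smooth direction-dependent costs that Brownian symmetrization decreases without a convexity assumption. Finally, we give a substitute for convexity under which Gross's embedding does minimize a given $H^p$ cost.

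**2020 Mathematics Subject Classification.** Primary 30C70, 49Q10; Secondary 30H10, 60J65.

**Keywords.** Planar Skorokhod embedding, Brownian symmetrization, Hardy spaces, Pólya–Szegő inequality, second variation.

## 1. Introduction and Problem Formulation

Let $U\subsetneq\mathbb C$ be a simply connected domain containing $0$. Start a planar Brownian motion at $0$, and let $\mu$ be the law of its real part when it leaves $U$. We call $U$ an *embedding* of $\mu$. If $f_U:\mathbb D\to U$ is conformal with $f_U(0)=0$, then $\mu$ is the distribution of $u(t)=\operatorname{Re}f_U(e^{it})$ under $dt/2\pi$.

Suppose $U$ is bounded. Let $q$ be the even rearrangement of $u$ that is nonincreasing on $[0,\pi]$, and let $g$ be the analytic function with $g(0)=0$ whose real part is the Poisson integral of $q$. Gross [6] proved that the analytic completion of any such nonconstant, centered, symmetric decreasing function is univalent. We call $g$ a *Gross map*. Its image $\mathfrak B(U)$, the *Brownian symmetrization* of $U$ [4], is again an embedding of $\mu$.

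Two optimality results for $g'$ on the circle are known. Becher, Boudabra and Haggui [2] showed that $\|g'\|_{H^2}\le\|f_U'\|_{H^2}$ always holds. Boudabra [3, Theorem 5.1] showed that $\|g'\|_{H^1}\le\|f_U'\|_{H^1}$ holds when $\mathfrak B(U)$ is convex. He also constructed examples, necessarily with nonconvex $\mathfrak B(U)$, where the $H^p$ comparison fails for $p$ in an interval $[1,1+\eta)$. He left undecided whether there is a transition exponent [3, Section 4.2].

A convex Gross domain is thus optimal at both ends of the range $1\le p\le2$. This suggests the question studied here: **which boundary costs do convex Gross domains minimize?**

Call $U$ *smooth* if $f_U$ extends to an injective $C^\infty$ map of $\overline{\mathbb D}$ with nonvanishing derivative. Call it *strongly convex* if its boundary also has positive curvature. For a continuous $\Phi:\mathbb C\setminus\{0\}\to\mathbb R$, put
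$$J_\Phi(U)=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\xi(t))\,dt,\qquad \xi(t)=e^{it}f_U'(e^{it}).$$
The vector $\xi$ is an outer normal, and $2\pi|\xi|$ is the density of arc length with respect to harmonic measure. Rotating the parameter disc does not change $J_\Phi$. For radial $\Phi$ we write $\Phi(\xi)=\Phi(|\xi|)$. We consider two properties.

- **(C)** $J_\Phi(\mathfrak B(U))\le J_\Phi(U)$ whenever $U$ and $\mathfrak B(U)$ are strongly convex.
- **(G)** $J_\Phi(\mathfrak B(U))\le J_\Phi(U)$ whenever $U$ and $\mathfrak B(U)$ are smooth.

The following table collects our classification results.

| Cost | Property | Holds exactly for | Where |
|---|---|---|---|
| radial, continuous | (C) | $ar^2+br-c\log r+d$ with $a,b,c\ge0$ | Theorem 4.1 |
| general, smooth | (G) | $A(\operatorname{Im}\xi)-c\log\lvert\xi\rvert+\operatorname{Re}h(\xi)$ with $A$ even and convex, $c\ge0$, $h$ entire | Theorem 5.1 |
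| $H^p$ norm, $0<p<\infty$ | (C) | $p\in\{1,2\}$ | Corollary 5.2 |
| $H^p$ norm, $0<p<\infty$ | (G) | $p=2$ | Corollary 5.2 |

So there is no transition exponent, and the two known theorems do not interpolate. Among radial costs, the perimeter is the only thing gained by assuming convexity. For a different nonlocal functional, the $L^p$ norm of the Riesz fractional gradient, Stefani [7] recently disproved the rearrangement inequality for $1\le p<2$.

The proofs rest on one observation. On a nearly vertical piece of the boundary, rearranging $u$ has a negligible quadratic cost, so the first variation of $J_\Phi$ must be monotone there. Testing this near a slight corner and on off-center discs gives two inequalities, and a Liouville-type theorem finishes the argument. The two technical lemmas marked $\dagger$ are proved in the appendix.

## 2. Boundary costs and Gross maps

### 2.1. Notation

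Let $\mathcal H$ be the periodic Hilbert transform and $\Lambda=\mathcal H\partial_t$ the operator with multiplier $|n|$. If $f(e^{it})=u+iv$, then
$$\xi=v'-iu'=Tu,\qquad T:=\Lambda-i\partial_t .$$
We write $\Phi_1,\Phi_2$ for the partial derivatives of $\Phi$ in $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. Integrals in $t$ without limits are over a period.

The corresponding operators on the line are $\mathcal H_{\mathbb R}$ and $\Lambda_{\mathbb R}$. For $\zeta\in C_c^\infty(\mathbb R)$ and $\tau\notin\operatorname{supp}\zeta$,
$$\Lambda_{\mathbb R}\zeta'(\tau)=\frac2\pi\int\frac{\zeta(s)}{(\tau-s)^3}\,ds.\tag{2.1}$$
If $\chi\in C_c^\infty(\mathbb R)$ and $\chi_\delta$ is the periodization of $\chi(t/\delta)$, then Poisson summation gives
$$\Lambda\chi_\delta(t)=\frac1\delta\sum_{n\in\mathbb Z}(\Lambda_{\mathbb R}\chi)\Big(\frac{t+2\pi n}\delta\Big).\tag{2.2}$$

### 2.2. The known inequalities

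Let $f=f_U$ with $f'\in H^1$.

1. The Hardy–Littlewood inequality gives $|f'(0)|\le\frac1\pi\int q\cos t\,dt=g'(0)$. For smooth $U$ the mean of $\log|\xi|$ is $\log|f'(0)|$, so $-\log|\xi|$ satisfies (G).
2. The Pólya–Szegő inequality on the circle [1] states that $\int A(q')\le\int A(u')$ for even convex $A$. Hence $A(\operatorname{Im}\xi)$ satisfies (G). So does $|\xi|^2$, since $\int|\xi|^2=2\int u'^2$.
3. If $h$ is entire, the mean of $\operatorname{Re}h(\xi)$ equals $\operatorname{Re}h(0)$ for every smooth $U$.
4. By [3, Theorem 5.1], $|\xi|$ satisfies (C).

These facts prove the sufficiency half of every row of the table.

### 2.3. Gross maps with a prescribed normal angle

An *angle function* is an odd $\beta\in C^\infty(\mathbb R)$ such that $\beta(t)-t$ is $2\pi$-periodic and $0\le\beta\le\pi$ on $[0,\pi]$. Given $\kappa>0$, define $g$ by $g(0)=0$, $g'(0)=\kappa$ and $\operatorname{Im}\log g'(e^{it})=\beta(t)-t$. Then $g\in C^\infty(\overline{\mathbb D})$ has real coefficients, and $\xi=e^{\ell+i\beta}$ with
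$$\ell(t)=\log\kappa-\frac1\pi\int_{-\pi}^\pi\log|e^{it}-e^{is}|\,\beta'(s)\,ds.\tag{2.3}$$
Since $q'=-e^\ell\sin\beta\le0$ on $[0,\pi]$, the function $g$ is a Gross map.

By the maximum principle, $\operatorname{Im}(zg')>0$ in the upper half-disc. Hence, for $0<\rho<1$, the dilate $g_\rho(z)=g(\rho z)$ is the Gross map of a smooth domain, and $q_\rho'<0$ on $(0,\pi)$.

The harmonic function $\operatorname{Re}(1+zg''/g')$ has boundary values $\beta'$. So if $\beta$ is nondecreasing, then $g_\rho(\mathbb D)$ is strongly convex.

A *wall* is an open interval in $(0,\pi)$ on which $\beta=0$. Its image is a vertical segment. To build walls, we fix a nondecreasing $B\in C^\infty(\mathbb R)$ with $B=0$ on $(-\infty,0]$ and $B=\pi$ on $[1,\infty)$.

## 3. Necessary conditions

In this section $\Phi\in C^\infty(\mathbb C\setminus\{0\})$. To a map $g$ with boundary vector $\xi$ we attach
$$R=\Lambda[\Phi_1(\xi)]+[\Phi_2(\xi)]',\qquad\text{so that}\qquad\int\nabla\Phi(\xi)\cdot T\eta\,dt=\int R\eta\,dt.\tag{3.1}$$

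### 3.1. The second variation

We slide the level intervals of $q$. This is the motion used in continuous Steiner symmetrization [5], run away from the symmetric position.

**Lemma 3.1.** *Let $g$ be the Gross map of a smooth domain, with $q'<0$ on $(0,\pi)$. Assume either (G), or that (C) holds and $g(\mathbb D)$ is strongly convex. Then $R$ is even, and*
$$\int\nabla^2\Phi(\xi)[T\eta,T\eta]\,dt+2\int_0^\pi\frac{R'}{|q'|}\,\eta^2\,dt\ge0\tag{3.2}$$
*for every smooth odd periodic $\eta$ vanishing near $0$ and $\pi$.*

*Proof.* The function $\psi=-\eta/q'$ is smooth and even. For small $\varepsilon$, define $u_\varepsilon$ by $u_\varepsilon(t+\varepsilon\psi(t))=q(t)$. For $0<t<\pi$,
$$\{u_\varepsilon>q(t)\}=(-t+\varepsilon\psi(t),\,t+\varepsilon\psi(t)),$$
so $u_\varepsilon$ and $q$ have the same distribution.

The analytic completion of $u_\varepsilon$ tends to $g$ in $C^\infty(\overline{\mathbb D})$. For small $\varepsilon$ it therefore maps $\mathbb D$ conformally onto a smooth domain $U_\varepsilon$, which is strongly convex if $g(\mathbb D)$ is. Since $\mathfrak B(U_\varepsilon)=g(\mathbb D)$, the function $\varepsilon\mapsto\int\Phi(Tu_\varepsilon)\,dt$ has a local minimum at $0$.

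At $\varepsilon=0$ we have $\partial_\varepsilon u_\varepsilon=\eta$ and $\partial^2_\varepsilon u_\varepsilon=(\psi^2q')'=(\eta^2/q')'$. The first derivative gives $\int R\eta=0$ for all such $\eta$, so $R$ is even. The second derivative, after an integration by parts, is the left side of (3.2). ∎

Apply (3.2) to $g(z)=rz$ and $\eta=n^{-1}\zeta(t)\cos nt$, with $\zeta$ odd and vanishing near $0$ and $\pi$. Then $T\eta=\zeta e^{int}+o(1)$ in $L^2$, and letting $n\to\infty$ gives $\int\Delta\Phi(re^{it})\zeta^2dt\ge0$. Thus either (C) or (G) implies
$$\Delta\Phi(\xi)+\Delta\Phi(\bar\xi)\ge0\qquad(\xi\ne0).\tag{3.3}$$

### 3.2. Monotonicity along walls

**Lemma 3.2.** *Let $g$ come from an angle function $\beta$. Assume either (G), or that (C) holds and $\beta$ is nondecreasing. Then $R$ is even, and $R'\ge0$ on every wall.*

*Proof.* Lemma 3.1 applies to $g_\rho$, and $R_\rho\to R$ in $C^1$ as $\rho\to1$. In particular, $R$ is even.

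Suppose $R'<0$ on a compact subinterval $I$ of a wall. Fix an odd $\eta\ne0$ supported in $I\cup(-I)$. The first term of (3.2) for $g_\rho$ stays bounded. The second tends to $-\infty$, because $q_\rho'\to0$ uniformly on $I$. This is a contradiction. ∎

We use the lemma in a rescaled weak form. Let $0\le\zeta\in C_c^\infty(\mathbb R)$, and suppose $1+\delta\operatorname{supp}\zeta$ lies in a wall. Integrating $R'\ge0$ against $\zeta((t-1)/\delta)$ and using (2.2), we get
$$\int_{\mathbb R}\Big[\Phi_1(\xi(1+\delta\tau))\,\Lambda_{\mathbb R}\zeta'(\tau)-\Phi_2(\xi(1+\delta\tau))\,\zeta''(\tau)\Big]d\tau\le0.\tag{3.4}$$

A harmonic polynomial has $R\equiv0$, by item 3 of Section 2.2. A cost $A(\operatorname{Im}\xi)$ has $R=[A'(\operatorname{Im}\xi)]'$, which vanishes on walls. So costs of these two kinds may be subtracted from $\Phi$ in (3.4). In particular, any real quadratic polynomial may be subtracted.

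### 3.3. Radial costs

For radial $\Phi$, set
$$\phi(s)=\Phi'(e^s),\qquad m=\phi-\phi''.$$
At $\xi=e^{s+i\beta}$ we have
$$\Phi_1+i\Phi_2=\phi(s)e^{i\beta},\qquad\Delta\Phi=e^{-s}(\phi+\phi'),\qquad\Delta\Phi_1=-e^{-2s}m(s)\cos\beta.\tag{3.5}$$

**Lemma 3.3.** $\dagger$ *If a smooth radial $\Phi$ satisfies (C), then $m\ge0$, and $\nabla^2\Phi$ is bounded on $\{|\xi|\ge1\}$.*

For $\Phi=r^p$ one finds $m(s)=p^2(2-p)e^{(p-1)s}$. Lemma 3.3 therefore already excludes $p>2$.

## 4. Costs minimized by convex Gross embeddings

**Theorem 4.1.** *A continuous radial cost $\Phi$ satisfies (C) if and only if*
$$\Phi(r)=ar^2+br-c\log r+d\qquad\text{with }a,b,c\ge0,\ d\in\mathbb R.$$

The main task is to show that $m$ is constant. The following Liouville-type lemma supplies the test function.

**Lemma 4.2.** $\dagger$ *There is a nonzero real $\zeta_0\in C_c^\infty(1,2)$ with the following properties. Put*
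$$\zeta=\zeta_0^2,\quad\chi(\tau)=\zeta'(|\tau|),\quad k=\Lambda_{\mathbb R}\chi,\quad K(s)=\frac12\int_{\mathbb R}e^{-|s+2\log|\tau||}\,k(\tau)\,d\tau .$$

*(a) The function $k$ is smooth and even, negative for $|\tau|\le1$, and positive for $|\tau|\ge2$. Both $k$ and $k''$ are $O(\tau^{-4})$ at infinity.*

*(b) Let $m\ge0$ be continuous on $\mathbb R$. Suppose that, for each $\sigma\in\mathbb R$, we have $\int_{-S}^Sm(\sigma+s)K(s)\,ds\ge0$ for all large $S$. Then $m$ is constant.*

### 4.1. A family of off-center discs

The maps $g(z)=\kappa z/(1-\rho z)$, with $\kappa>0$ and $0<\rho<1$, are Gross maps onto discs. As $\rho\to1$, the starting point approaches the boundary relative to the radius.

**Proposition 4.3.** *Let $\Phi$ be smooth and radial, with $m\ge0$ and with $\nabla^2\Phi$ bounded on $\{|\xi|\ge1\}$. Suppose (3.2) holds for these discs, for every $\kappa>0$ and every $\rho$ in a sequence tending to $1$. Then $m$ is constant.*

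*Proof.* We use the notation of Lemma 4.2. Fix a small $\delta>0$, take $\kappa=\delta^2$, and let $\rho>1-\delta$ run through the sequence. Put
$$D=|1-\rho e^{it}|^2=(1-\rho)^2+2\rho(1-\cos t),\qquad\text{so that}\qquad \frac{2t^2}{\pi^2}\le D\le\delta^2+t^2\quad(|t|\le\pi).$$
Writing $\xi=e^{\ell+i\beta}$ and $g(e^{it})=q+iv$, we compute
$$e^\ell=\frac{\delta^2}D,\quad\cos\beta=\frac{(1+\rho^2)\cos t-2\rho}D,\quad q'=-\frac{\delta^2(1-\rho^2)\sin t}{D^2},\quad v=\frac{\delta^2\sin t}D.\tag{4.1}$$
As $\rho\to1$, $\cos\beta\to-1$ uniformly away from $t=0$.

Let $k_\delta=\Lambda\chi_\delta$, an even function. By (2.2) and Lemma 4.2(a), there are $c_0,C_0>0$ such that, for all small $\delta$,
$$k_\delta\le-\frac{c_0}\delta\ \text{ on }[0,\delta],\qquad|k_\delta'(t)|\le\frac{C_0|t|}{\delta^3},\qquad k_\delta>0\ \text{ on }[2\delta,\pi].\tag{4.2}$$
For a continuous function $F$ on $\mathbb R$, define
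$$I_\rho[F]=-\int F(\ell)\cos\beta\;k_\delta\,dt .$$

*Step 1. The limit of the second variation.* Take the odd function $\eta$ equal to $\zeta_0(t/\delta)\sqrt{|q'|/(1-\rho^2)}$ on $(0,\pi)$. By (4.1), it stays bounded in $C^1$ as $\rho\to1$. Since $|\xi|\ge\delta^2/4$, the first term of (3.2) stays bounded too. Multiplying (3.2) by $\delta(1-\rho^2)$ gives
$$o(1)\le2\delta\int_0^\pi R'\,\zeta(t/\delta)\,dt=-\int R\chi_\delta\,dt=I_\rho[\phi]+\int\phi(\ell)\sin\beta\;\chi_\delta'\,dt .$$
The last integral tends to $0$. Therefore
$$\liminf_{\rho\to1}I_\rho[\phi]\ge0.\tag{4.3}$$

*Step 2. The tails of $m$ have a sign.* For $S>0$, let
$$\phi_S(s)=\frac12\int_{-S}^Se^{-|s-\sigma|}m(\sigma)\,d\sigma ,$$
a bounded continuous function. There are constants $C_\pm$, depending on $S$ but not on $\delta$ or $\rho$, such that
$$\phi(s)=\phi_S(s)+C_+e^s+C_-e^{-s}-\int_S^\infty m(\sigma)\sinh(s-\sigma)_+\,d\sigma-\int_{-\infty}^{-S}m(\sigma)\sinh(\sigma-s)_+\,d\sigma.\tag{4.4}$$
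Indeed, $1-\partial_s^2$ sends both sides to $m$. We claim that the last two terms, with their minus signs, contribute nonpositively to $I_\rho[\phi]$. This holds for $S\ge S_0$, with $S_0$ independent of $\delta$, and for $\rho$ close to $1$.

Let $\sigma\le-S$. Where $\ell<\sigma$ we have $t^2>\delta^2(e^S-1)\ge4\delta^2$. There $k_\delta>0$, and $\cos\beta<0$ for $\rho$ close to $1$. Hence $I_\rho[-\sinh(\sigma-\cdot)_+]\le0$.

Let $\sigma\ge S$. Since $e^\ell\cos\beta=v'$,
$$I_\rho[-\sinh(\cdot-\sigma)_+]=\frac{e^{-\sigma}}2\int\big(1-e^{2(\sigma-\ell)}\big)_+\,v'k_\delta\,dt .$$
The weight is even, nonincreasing in $|t|$, and zero for $|t|\ge\pi e^{-S/2}\delta$. By the layer-cake formula, it suffices to show that $\int_0^{t_0}v'k_\delta\le0$ for $0<t_0\le\pi e^{-S/2}\delta$.

The function $v\tan(t/2)=\delta^2(1-\cos t)/D$ increases on $(0,\pi)$. Hence $tv(t)\le2t_0v(t_0)$ for $0\le t\le t_0$. By (4.2),
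$$\int_0^{t_0}v'k_\delta\,dt=v(t_0)k_\delta(t_0)-\int_0^{t_0}vk_\delta'\,dt\le\frac{v(t_0)}\delta\big(-c_0+2C_0\pi^2e^{-S}\big)\le0$$
for $S\ge S_0$. This proves the claim.

*Step 3. Passing to the limit.* Fix $S\ge S_0$ and let $\rho\to1$. First,
$$I_\rho[e^s]=-\int\Lambda q\,\Lambda\chi_\delta\,dt=-\int q'\chi_\delta'\,dt\to0 .$$
Next, since $\int\chi_\delta=0$,
$$I_\rho[e^{-s}]\to\int\frac{2-2\cos t}{\delta^2}\,k_\delta\,dt=\frac2{\delta^2}\int(1-\cos t)\chi_\delta\,dt=O(\delta).$$
Finally, by dominated convergence and (2.2),
$$I_\rho[\phi_S]\to\int_{\mathbb R}\phi_S\Big(-2\log\frac{2|\sin(\delta\tau/2)|}\delta\Big)k(\tau)\,d\tau .$$
Combine these limits with (4.3), (4.4) and Step 2, and then let $\delta\to0$. We obtain
$$0\le\int_{\mathbb R}\phi_S(-2\log|\tau|)\,k(\tau)\,d\tau=\int_{-S}^Sm(s)K(s)\,ds .$$

The hypotheses also hold for $\Phi(e^\sigma\,\cdot)$, which replaces $m$ by $e^\sigma m(\sigma+\cdot)$. Lemma 4.2(b) now shows that $m$ is constant. ∎

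### 4.2. Proof of Theorem 4.1

Sufficiency was recorded in Section 2.2. Assume (C), and suppose first that $\Phi$ is smooth.

By Lemmas 3.1 and 3.3 and Proposition 4.3, $m$ equals a constant $b\ge0$. Solving $\phi-\phi''=b$ gives $\phi=2ae^s+b-ce^{-s}$, that is,
$$\Phi=ar^2+br-c\log r+d.$$
By (3.3), $4a+b/r\ge0$ for every $r>0$. Hence $a\ge0$.

To find the sign of $c$, apply the construction of Lemma 3.1 to $g(z)=z$ with $\eta\ne0$. It produces a strongly convex $U$ with $\mathfrak B(U)=\mathbb D$ and with $f_U$ not linear. Parseval's identity gives $\|f_U\|_{H^2}=1$, so $|f_U'(0)|<1$. Apply (C) to $\lambda U$ and let $\lambda\to0$. This gives $-c\log|f_U'(0)|\ge0$, so $c\ge0$.

Now let $\Phi$ be merely continuous, and let $\vartheta\ge0$ be a smooth compactly supported mollifier. Since $\mathfrak B$ commutes with dilations, the smooth cost $\int\Phi(e^sr)\vartheta(s)\,ds$ satisfies (C). It therefore has the stated form. These costs converge locally uniformly to $\Phi$ as $\vartheta$ concentrates at $0$. The functions of the stated form make up a closed cone in a four-dimensional space, so $\Phi$ is one of them. ∎

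**Comment.** For $\Phi=r^p$ with $p\notin\{1,2\}$, the contradiction comes from (3.2) alone. So some strongly convex Gross domain has a negative second variation. It is beaten by strongly convex embeddings of the same law that are arbitrarily close to it in $C^\infty$.

## 5. Costs minimized by every Gross embedding

Without convexity, we can let the cost depend on the direction of the normal. This amounts to asking which integrals of a function of $(u',\mathcal Hu')$ decrease under rearrangement. The case of $\sqrt{u'^2+(\mathcal Hu')^2}$ was settled negatively in [3, Section 4.2].

**Theorem 5.1.** *A cost $\Phi\in C^\infty(\mathbb C\setminus\{0\})$ satisfies (G) if and only if*
$$\Phi(\xi)=A(\operatorname{Im}\xi)-c\log|\xi|+\operatorname{Re}h(\xi),$$
*where $A$ is smooth, even and convex, $c\ge0$, and $h$ is entire.*

*Proof.* Only necessity remains to be shown.

*Step 1. $\Phi_1$ is harmonic.* Fix $r>0$ and $\alpha\in C_c^\infty(-1,1)$ with $0\le\alpha\le\pi$. Consider the angle function given on $[0,\pi]$ by
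$$\beta(t)=\alpha\big((t-1)/\delta\big)+B(t-2).$$
It has the walls $(0,1-\delta)$ and $(1+\delta,2)$.

Since $\int\alpha'=0$, the contribution of $\alpha$ to (2.3) is bounded uniformly in $\delta$. At $t=1+\delta\tau$ it tends to $-\mathcal H_{\mathbb R}\alpha(\tau)$ as $\delta\to0$. For a suitable fixed $\kappa$, therefore, $\xi$ stays in a compact subset of $\mathbb C\setminus\{0\}$, and
$$\xi(1+\delta\tau)\to\xi_\alpha(\tau):=r\exp\big(-\mathcal H_{\mathbb R}\alpha(\tau)+i\alpha(\tau)\big).$$

Let $\Psi$ be $\Phi$ minus its second-order Taylor polynomial at $r$. Then $\nabla\Psi(\xi_\alpha)=O(\tau^{-2})$ at infinity. Take a nonzero $\zeta\ge0$ supported in $(1,2)$ or in $(-2,-1)$, and let $\lambda>1$. Apply (3.4) to $\Psi$ and $\zeta(\cdot/\lambda)$, and let $\delta\to0$:
$$\int_{\mathbb R}\Big[\Psi_1(\xi_\alpha)\,(\Lambda_{\mathbb R}\zeta')(\tau/\lambda)-\Psi_2(\xi_\alpha)\,\zeta''(\tau/\lambda)\Big]d\tau\le0 .$$
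As $\lambda\to\infty$, this becomes $\Lambda_{\mathbb R}\zeta'(0)\int\Psi_1(\xi_\alpha)\le0$. By (2.1), the factor $\Lambda_{\mathbb R}\zeta'(0)$ has opposite signs for the two choices of support. Hence
$$\int_{\mathbb R}\Psi_1(\xi_\alpha(\tau))\,d\tau=0\qquad\text{for every such }\alpha.\tag{5.1}$$

Put $F(w)=\Psi_1(e^w)$. Replace $\alpha$ by $\alpha+\varepsilon\vartheta\sin n\tau$, where $\vartheta$ is smooth and compactly supported in $\{0<\alpha<\pi\}$. Differentiate (5.1) twice at $\varepsilon=0$. This is legitimate because the differentiated integrands are $O(\tau^{-2})$. We get
$$\int_{\mathbb R}\nabla^2F(\log\xi_\alpha)[\omega_n,\omega_n]\,d\tau=0,\qquad\omega_n=(i-\mathcal H_{\mathbb R})(\vartheta\sin n\tau).$$
Since $\omega_n=\vartheta e^{in\tau}+o(1)$ in $L^2$, letting $n\to\infty$ gives $\int\Delta F(\log\xi_\alpha)\,\vartheta^2=0$.

Thus $\Delta\Phi_1(\xi_\alpha(\tau))=0$ wherever $0<\alpha(\tau)<\pi$. As $r$ and $\alpha$ vary, these points fill the upper half-plane. Reflecting $U$ in the real axis shows that $\Phi(\bar\xi)$ also satisfies (G), which handles the lower half-plane. By continuity, $\Delta\Phi_1=0$ on $\mathbb C\setminus\{0\}$.

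It follows that $\Delta\Phi(\xi)=A''(\operatorname{Im}\xi)$ for a smooth function $A$ on $\mathbb R$. Hence $\Phi=A(\operatorname{Im}\xi)+\Theta(\xi)$, with $\Theta$ harmonic in $\mathbb C\setminus\{0\}$.

*Step 2. The singularity of $\Theta$.* Write $\Theta_1-i\Theta_2=\theta(\xi)=\sum_{n\in\mathbb Z}\theta_n\xi^n$. For $g$ as in Section 2.3, let $d_n$ be the Laurent coefficients of $\theta(zg'(z))$ in $0<|z|<1$. Since $T\eta=2\sum_{n\ge1}n\hat\eta(n)e^{int}$, the contribution of $\Theta$ to $R$ is
$$R_\Theta(t)=2\operatorname{Re}\sum_{n\ge1}nd_{-n}e^{-int}.\tag{5.2}$$

Fix $t_0\in(0,\pi)$ and $\kappa>0$. Choose angle functions $\beta_j$ that vanish near $t_0$ and equal $t$ on $[0,\pi]\setminus(t_0-1/j,t_0+1/j)$. Then $g_j\to\kappa z$ locally uniformly. Cauchy's formula on $|z|=1/2$ shows that $d_{-n}\to\theta_{-n}\kappa^{-n}$, with $|d_{-n}|\le C2^{-n}$ uniformly in $j$.

Near $\pm t_0$ we have $R=R_\Theta$, so Lemma 3.2 gives $R_\Theta'(t_0)\ge0\ge R_\Theta'(-t_0)$. As $j\to\infty$,
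$$R_\Theta'(t)\to2\operatorname{Im}E(e^{-it}/\kappa),\qquad E(w)=\sum_{n\ge1}n^2\theta_{-n}w^n .$$
The entire function $E$ thus has $\operatorname{Im}E\le0$ in the upper half-plane and $\operatorname{Im}E\ge0$ in the lower one. In particular, its coefficients are real.

We now use the classical coefficient argument for typically real functions. Since $|\sin nt|\le n\sin t$ on $[0,\pi]$, for every $x>0$ we have
$$n^2|\theta_{-n}|x^n=\frac2\pi\Big|\int_0^\pi\operatorname{Im}E(xe^{it})\sin nt\,dt\Big|\le-n\,\theta_{-1}x .$$
Hence $\theta_{-n}=0$ for $n\ge2$, and $c:=-\theta_{-1}\ge0$. Therefore $\Theta=-c\log|\xi|+\operatorname{Re}h$ with $h$ entire.

*Step 3. The function $A$.* For $g(z)=rz$, formula (5.2) gives
$$R=r\cos t\,A''(r\sin t)-\frac{2c}r\cos t .$$
This is even for every $r$, so $A''$ is even. By (3.3), $A''\ge0$. The odd part of $A$ is linear and can be absorbed into $\operatorname{Re}h$. ∎

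**Corollary 5.2.** *A continuous radial cost satisfies (G) if and only if $\Phi=ar^2-c\log r+d$ with $a,c\ge0$. For $0<p<\infty$, the cost $r^p$ satisfies (C) if and only if $p\in\{1,2\}$, and it satisfies (G) if and only if $p=2$.*

*Proof.* Property (G) implies (C), so $\Phi$ has the form given in Theorem 4.1. By Theorem 5.1, $\Delta\Phi=4a+b/|\xi|$ depends only on $\operatorname{Im}\xi$, which forces $b=0$. The converse is in Section 2.2. The statements about powers are special cases of this and of Theorem 4.1. ∎

## 6. A case where the Gross embedding has minimal $H^p$ cost

Convexity of a Gross domain means that $\operatorname{Re}\xi/|\xi|$ is nonincreasing on $(0,\pi)$. For other exponents, a weighted version of this condition is sufficient.

As in [3], we use Pruss's containment theorem: for bounded $U$, the domain $\mathfrak B(U)$ lies in the Steiner symmetrization of $U$ about the real axis [3, Theorem 2.2]. Hence $L_{\mathfrak B(U)}(x)\le L_U(x)$, where $L_U(x)$ is the length of the vertical section of $U$ at $x$.

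**Theorem 6.1.** *Let $1\le p<\infty$. Let $g$ be a Gross map with $g'\in H^p$ and with $q$ strictly decreasing on $[0,\pi]$. Suppose $|\xi|^{p-2}\operatorname{Re}\xi$ agrees almost everywhere on $(0,\pi)$ with a nonincreasing function. Then $\|g'\|_{H^p}\le\|f_U'\|_{H^p}$ for every embedding $U$ of the same law.*

*Proof.* We may assume $f_U'\in H^p$. Then $U$ is bounded, and $f_U(e^{it})=u+iv$ is absolutely continuous. Define functions $P,Q$ on $(q(\pi),q(0))$ by
$$P(q)=|\xi|^{p-2}\operatorname{Re}\xi,\qquad Q(q)=|\xi|^{p-2}|\operatorname{Im}\xi|\qquad\text{a.e.},$$
where $\xi$ belongs to $g$. We can take $P$ nondecreasing and $Q\ge0$ Borel.

For a smooth nondecreasing $\tilde P$, Green's formula gives $\int\tilde P(u)v'\,dt=\int\tilde P'(x)L_U(x)\,dx$. The same formula holds for $g$. Apply Pruss's theorem to mollified truncations of $P$. The law has no atoms and $P(u)$ lies in the dual of $L^p$, so dominated convergence yields
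$$\int P(q)\operatorname{Re}\xi\,dt\le\int P(u)v'\,dt .$$
The function $u$ takes every interior value at least twice. By the area formula,
$$\int Q(q)|q'|\,dt=2\int Q(x)\,dx\le\int Q(u)|u'|\,dt .$$
Add the two inequalities, and use Cauchy–Schwarz, Hölder, and the equimeasurability of $u$ and $q$:
$$\int|\xi|^p\le\int\sqrt{P(u)^2+Q(u)^2}\;|f_U'|\le\Big(\int|\xi|^p\Big)^{1-1/p}\Big(\int|f_U'|^p\Big)^{1/p}.\qquad∎$$

## 7. Illustrations

### 7.1. The uniform law

For the uniform law on $(-1,1)$, the Gross map is $g(z)=\frac8{\pi^2}\sum_{n\text{ odd}}z^n/n^2$. On $(0,\pi)$,
$$\xi(t)=\frac4{\pi^2}\Big(\log\cot\frac t2+\frac{i\pi}2\Big).$$
The real part decreases and the imaginary part is constant. The function $x\mapsto x(x^2+y^2)^{(p-2)/2}$ is increasing for $p\ge1$ and $y\ne0$. By Theorem 6.1, this Gross domain minimizes the $H^p$ cost for every $1\le p<\infty$. The case $p=1$ is in [3, Section 6.1].

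### 7.2. The exit law of an off-center disc

For $0<\rho<1$, the disc $\mathbb D+\rho$ is the Gross domain of the density
$$\frac{1-\rho^2}{\pi(1-\rho^2+2\rho x)\sqrt{1-(x-\rho)^2}},\qquad|x-\rho|<1 .$$
It minimizes the $H^1$ and $H^2$ costs for every $\rho$.

By (4.1), $|\xi|$ is a constant multiple of $1+\rho^2+2\rho\cos\beta$. Hence $|\xi|^{p-1}\cos\beta$ is a nondecreasing function of $\cos\beta$ when
$$1\le p\le\frac{1+\rho^2}{2\rho}.$$
By Theorem 6.1, the disc is optimal in this range.

Now fix $p\in(0,1)\cup(1,2)$. The cost $r^p$ has a bounded Hessian at infinity, and its function $m$ is positive and nonconstant. By homogeneity, the validity of (3.2) does not depend on $\kappa$. Proposition 4.3 therefore shows that (3.2) fails for all $\rho$ sufficiently close to $1$. **For these $\rho$, the disc is optimal at the exponents $1$ and $2$, but it is not even a local minimizer at the exponent $p$.**

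## 8. Concluding remarks and open problems

Up to constants, the radial costs minimized by all convex Gross domains are generated by three quantities: the Skorokhod energy, the perimeter, and minus the logarithm of the conformal radius. Three questions are not settled here.

**Direction-dependent costs under convexity.** Theorem 5.1 uses a bump between two walls, which a convex domain cannot have. Which nonradial costs satisfy (C)?

**The threshold for discs.** For $1<p<2$, what is the exact set of $\rho$ for which $\mathbb D+\rho$ is optimal, and what replaces the disc outside that set?

**Large exponents.** Our counterexamples for $p>2$ are close to domains with a flat side ending in a slight corner. Is every disc $\mathbb D+\rho$ optimal for every $p>2$?

## 9. Appendix: Proofs of the technical tools

### Proof of Lemma 3.3

Fix $r>0$. For small $\varepsilon>0$, take the nondecreasing angle function given on $[0,\pi]$ by
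$$\beta(t)=\varepsilon B\big((t-1)/\varepsilon^2\big)+(1-\varepsilon)B(t-2).$$
It has the wall $(0,1)$. Choose $\kappa$ so that $\xi(1)=r$.

By (2.3), the oscillation of $\ell$ is at most $C(1+\varepsilon\log(1/\varepsilon))$. So $\xi$ stays in a fixed compact subset of $\mathbb C\setminus\{0\}$.

Put $t=1+\varepsilon^2\tau$ with $|\tau|\le\varepsilon^{-2}$. Then $\beta=\varepsilon B(\tau)$. By (2.3), $\ell$ equals $-\frac\varepsilon\pi\int B'(s)\log|\tau-s|\,ds$ plus a function of $t$ that is Lipschitz uniformly in $\varepsilon$. Hence, in this range,
$$|\xi-r|\le C\big(\varepsilon\log(2+|\tau|)+\varepsilon^2|\tau|\big),\qquad|\operatorname{Im}\xi|\le C\varepsilon.\tag{9.1}$$
Moreover, $\varepsilon^{-1}\operatorname{Im}\xi\to rB(\tau)$ for each fixed $\tau$.

Let $P$ be the third-order Taylor polynomial at $r$ of the profile $\Phi$, and set $\Psi=\Phi-\operatorname{Re}P(\xi)$. Since $\Psi$ is even in $\operatorname{Im}\xi$, we have $\Psi_2=0$ on the wall, and
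$$\Psi_1(\xi)=\tfrac12\Delta\Phi_1(r)(\operatorname{Im}\xi)^2+O(|\xi-r|^3).$$

Apply (3.4) to $\Psi$, with $\delta=\varepsilon^2$ and a nonzero $\zeta\ge0$ supported in $(-2,-1)$. By (2.1), $\Lambda_{\mathbb R}\zeta'=O(|\tau|^{-3})$. So the range $|\tau|>\varepsilon^{-2}$ contributes $O(\varepsilon^4)$, and by (9.1) the cubic remainder contributes $O(\varepsilon^3)$. Divide by $\varepsilon^2$ and let $\varepsilon\to0$:
$$r^2\Delta\Phi_1(r)\int_0^\infty B(\tau)^2\,\Lambda_{\mathbb R}\zeta'(\tau)\,d\tau\le0 .$$
The integral is positive by (2.1). Hence $m(\log r)\ge0$ by (3.5).

Finally, (3.5) gives $\frac d{ds}\Delta\Phi(e^s)=-e^{-s}m\le0$, and (3.3) gives $\Delta\Phi\ge0$. So $\Delta\Phi$ is bounded for $r\ge1$. Since $(r\Phi')'=r\Delta\Phi$, both $\Phi'/r$ and $\Phi''=\Delta\Phi-\Phi'/r$ are bounded there. These are the eigenvalues of $\nabla^2\Phi$. ∎

### Proof of Lemma 4.2

*Choice of $\zeta_0$.* For any nonzero real $\zeta_0\in C_c^\infty(1,2)$, the function
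$$Y(\gamma)=\int_1^2\zeta(\tau)\tau^{-2\gamma-2}\,d\tau$$
is entire and has at most countably many zeros. Multiplying $\zeta_0$ by a real power of $\tau$ translates $Y$ horizontally. We may therefore assume that $Y$ has no zero on the imaginary axis.

*Part (a).* The function $\chi$ is the derivative of the odd extension of $\zeta$. By (2.1), for $|\tau|\le1$ or $|\tau|\ge2$,
$$k(\tau)=\frac2\pi\int_1^2\zeta(s)\Big[\frac1{(\tau-s)^3}-\frac1{(\tau+s)^3}\Big]ds .$$
This proves (a), and it shows that $k(\tau)\sim c_1\tau^{-4}$ with $c_1>0$. Also $\hat k(\omega)=|\omega|\hat\chi(\omega)=O(|\omega|^3)$ near $0$, so $\int\tau^2k\,d\tau=0$.

*The tails of $K$.* We have $K=\frac12e^{-|\cdot|}*\tilde k$, where $\tilde k(s)=e^{-s/2}k(e^{-s/2})$. By dominated convergence,
$$K(s)\sim\tfrac43k(0)e^{-s/2}\qquad(s\to+\infty).$$
The identity $\int\tau^2k=0$ says that $\int e^{-s}\tilde k(s)\,ds=0$. Consequently
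$$K(s)=-\int_{-\infty}^s\sinh(s-\sigma)\,\tilde k(\sigma)\,d\sigma\sim-\tfrac45c_1e^{3s/2}\qquad(s\to-\infty).$$
Put $w(s)=\min(e^{-s/2},e^{3s/2})$. Then, for some $c_2,C>0$,
$$|K|\le Cw\ \text{ on }\mathbb R,\qquad K\le-c_2w\ \text{ for large }|s|.\tag{9.2}$$

*$K$ is minus the second derivative of a nonnegative function.* For $0<\gamma<\frac12$, the boundary values of $(-iz)^{-2\gamma}$ give
$$\mathcal H_{\mathbb R}|\tau|^{-2\gamma}=\tan(\pi\gamma)\operatorname{sgn}(\tau)|\tau|^{-2\gamma}.$$
Two integrations by parts then yield
$$\int e^{\gamma s}K(s)\,ds=\frac1{1-\gamma^2}\int|\tau|^{-2\gamma}k(\tau)\,d\tau=-\frac{4\gamma(2\gamma+1)\tan\pi\gamma}{1-\gamma^2}\,Y(\gamma).$$
By the reflection formula, the right side equals $-\gamma^2\mathcal N(\gamma)$, where
$$\mathcal N(\gamma)=8\,\frac{\Gamma(\frac32+\gamma)}{\Gamma(2+\gamma)}\cdot\frac{\Gamma(\frac12-\gamma)}{\Gamma(2-\gamma)}\cdot Y(\gamma).$$
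By (9.2), the identity extends analytically to $|\operatorname{Re}\gamma|<\frac12$.

The two quotients are positive multiples of the beta integrals
$$\int_0^1x^{\gamma+1/2}(1-x)^{-1/2}dx\qquad\text{and}\qquad\int_0^1x^{-\gamma-1/2}(1-x)^{1/2}dx .$$
Thus $\mathcal N(\gamma)=\int e^{\gamma s}N(s)\,ds$, where $N$ is a convolution of three nonnegative integrable functions, one of them smooth with compact support.

In particular, $N\ge0$ is smooth, all its derivatives are integrable and vanish at infinity, and its Fourier transform has no real zero. Uniqueness of Fourier transforms gives $K=-N''$. Integrating (9.2) from $\pm\infty$ gives $N+|N'|\le Cw$.

*Part (b).* The hypothesis at $\sigma=0$, together with $m\ge0$ and (9.2), gives $\int mw<\infty$. Hence
$$M(\sigma)=\int m(s)N(s-\sigma)\,ds$$
is finite, nonnegative and of class $C^2$, and
$$M''(\sigma)=-\int m(\sigma+s)K(s)\,ds\le0 .$$
A nonnegative concave function on $\mathbb R$ is constant. Write this constant as $b\int N$.

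Since $N$ is bounded below by a positive number on some interval, the integrals of $m$ over unit intervals are uniformly bounded. So, for any compactly supported mollifier $\vartheta$, the function $m*\vartheta-b$ is bounded. It is also orthogonal to every translate of $N$.

By Wiener's Tauberian theorem [8, Chapter 9], the translates of an integrable function whose Fourier transform never vanishes span a dense subspace of $L^1(\mathbb R)$. Therefore $m*\vartheta=b$ for every $\vartheta$, and so $m\equiv b$. ∎

## References

1. A. Baernstein II, *Symmetrization in Analysis*, Cambridge University Press, 2019.
2. M. Becher, M. Boudabra and F. Haggui, *Skorokhod energy of planar domains*, J. Math. Anal. Appl. 551 (2025), 129641.
3. M. Boudabra, *Beyond area: perimeter optimization in the planar Skorokhod embedding problem*, arXiv:2611.23461.
4. M. Boudabra and K. Hamza, *Brownian symmetrization of planar domains*, arXiv:2402.18350.
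5. F. Brock, *Continuous Steiner-symmetrization*, Math. Nachr. 172 (1995), 25–48.
6. R. Gross, *A conformal Skorokhod embedding*, Electron. Commun. Probab. 24 (2019); arXiv:1905.00852.
7. G. Stefani, *Failure of the Pólya–Szegő inequality for the fractional gradient*, arXiv:2609.31233.
8. W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991.
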